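\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ca}{C_{0fa}^{noisy}}
\newcommand{\Cu}{C_{0u}^{noisy}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\oneD}{\mathbf{1}_{\mathcal{D}}}

\begin{document}

\title{Unbounded gains in adaptive zero-error capacity from a fixed noisy feedback link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a discrete memoryless channel and its noisy feedback channel both have a disprover, the adaptive zero-error capacity is known to be at least the zero-undetected-error capacity $C_{0u}$ of the forward channel. We ask how much a given feedback channel can add to this bound, and find that there is no limit. Along one sequence of forward channels $C_{0u}$ tends to zero, while the adaptive zero-error capacity tends to infinity for every feedback channel with a disprover. For block codes that may erase but never err, any feedback channel of positive Shannon capacity has this effect. We also prove a converse for arbitrary pairs of channels. Among forward channels with $C_{0u}\le\delta$ and at most $\delta^{-a}$ inputs, $a\ge2$, the best rate of such block codes lies, as $\delta\to0$, between $a-2$ and $a-1$ times the Shannon capacity of the feedback channel. We find the exact limit for a class of feedback channels that includes all binary-input channels and all channels without a disprover.
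\end{abstract}

\section{Introduction}

Error-free block coding, as introduced by Shannon \cite{Shannon56}, needs two channel inputs that share no output. With variable-length codes and perfect feedback it is enough to have a ``disprover'', an output that rules out some input, and the whole Shannon capacity $C$ is then available with zero error \cite{Burnashev76,Massey07}. A closely related quantity is the zero-undetected-error capacity $C_{0u}$ \cite{Forney68,Csiszar95,Ahlswede96}, for which the decoder may erase but may never be wrong. Perfect feedback raises it to $C$ whenever it is positive \cite{Bunte12}.

Asadi and Devroye \cite{Asadi17} replaced the perfect feedback of a discrete memoryless channel (DMC) $W$ by a second DMC $V$. When both have a disprover, they showed that the adaptive zero-error capacity satisfies
\begin{equation}
C_{0u}(W)\le \Ca(W,V)\le C(W). \label{eq:known}
\end{equation}
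The two ends meet when $W$ satisfies the factorization condition of Csisz\'ar and Narayan \cite{Csiszar95}. Their later work \cite{Asadi17b,Asadi18} gives achievable rates between the two ends for noisy and for rate-limited feedback. Unreliable feedback with a disprover was also used by Sahai \cite{Sahai07} to improve error exponents. Kova\v{c}evi\'c, Wang and Tan \cite{KWT} treat a channel state that only the receiver sees as a case of noisy feedback.

Neither end of \eqref{eq:known} involves $V$, which suggests the following question: \emph{if the feedback channel is fixed, by how much can it lift a forward channel above $C_{0u}$?} One might expect the answer to be at most $C(V)$. In zero-error source coding with side information, for instance, feedback bits replace forward bits one for one, down to the Slepian--Wolf rate, when the source has full support \cite{Bakshi10}. One might also expect a feedback channel without a disprover, such as a binary symmetric channel (BSC), to add nothing to $C_{0u}$, since the transmitter can never be sure of anything it hears. Both expectations are false.

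{\bf Contribution.}
In Theorem~\ref{thm:ach} we construct forward channels with arbitrarily small $C_{0u}$ for which each bit of \emph{Shannon} capacity of the feedback link yields arbitrarily many forward bits that are free of undetected errors. Theorem~\ref{thm:conv} is a single-letter converse for every pair $(W,V)$. In Theorem~\ref{thm:main}, our main result, we combine them. Over forward channels with $C_{0u}\le\delta$ and at most $\delta^{-a}$ inputs, the largest rate with no undetected errors tends, as $\delta\to0$, to
\[
\max_P\big[(a-2)^+I(P,V)+I(P,\hat V)\big],
\]
provided that $\hat V$ satisfies the factorization condition. Here $\hat V$ is obtained from $V$ by merging outputs that rule out the same inputs. For all other $V$ we determine the answer to within $C(V)$. These rates are adaptive zero-error rates whenever $V$ has a disprover. We know of no earlier example in which the gain over $C_{0u}$ exceeds $C(V)$, or in which feedback without a disprover increases $C_{0u}$.

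\section{Definitions}

Logarithms are to base $2$, $x_i^j=(x_i,\dots,x_j)$, $x^j=x_1^j$, and $t^+=\max\{t,0\}$. The symbol $\cE$ denotes an erasure.

{\bf Channels.}
The forward DMC is $(\cX,\cY,W)$ and the backward DMC is $(\cU,\cZ,V)$. Alphabets are finite, and every output is reachable from some input. The two channels have independent noise, and each is used once per time step. An output $y$ \emph{disproves} $x$ if $W(y|x)=0$. We write $I(P,V)$ for mutual information under the input law $P$, and $C(V)=\max_PI(P,V)$.

{\bf Zero-undetected-error capacities $C_{0u}$ and $\Cu$.}
A block code of length $n$ with noisy feedback has a message $M$, uniform on $\cM$, channel inputs
\[
X_i=\mathcal F_i(M,Z^{i-1}),\qquad U_i=\mathcal G_i(Y^{i-1}),
\]
and a decoder $\mathcal H:\cY^n\to\cM\cup\{\cE\}$. For $y\in\cY^n$ and $z\in\cZ^n$, let $x(m,z)$ and $u(y)$ be the resulting input sequences. The triple $(m,y,z)$ has probability
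\begin{equation}
|\cM|^{-1}\,W^n(y|x(m,z))\,V^n(z|u(y)), \label{eq:law}
\end{equation}
and is called a \emph{run} if this is positive. We require $\mathcal H(y)\in\{m,\cE\}$ in every run. The supremum of the rates $\frac1n\log|\cM|$ at which the average erasure probability can tend to zero is $\Cu(W,V)$. Discarding the worse half of the messages shows that the maximal erasure probability gives the same capacity. Without feedback, the definition gives $C_{0u}(W)$.

{\bf Adaptive zero-error capacity $\Ca$.}
An adaptive code sends independent uniform messages from $\cM$ one after another. The forward input depends on the messages started so far and on the past backward outputs. The backward input depends on the past forward outputs. The receiver releases the messages in order, and is never wrong. If $K_n$ messages are released by time $n$, the code achieves rate $R$ when $\Pr(K_n\log|\cM|\ge nR)\to1$. The supremum of these rates is $\Ca(W,V)$.

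For the stop-and-wait codes of \cite{Asadi17}, in which a message occupies $D$ time steps, the law of large numbers makes this the expected rate $\log|\cM|/\EE[D]$ used there. Our adaptive codes are of this stop-and-wait form, so the results hold under either convention.

{\bf Merged and factorizing channels.}
For $z\in\cZ$ let $\hat z=\{u:V(z|u)>0\}$, and apply this letter by letter to sequences. The channel from $U$ to $\hat Z$ is denoted by $\hat V$; this merging appears in \cite[Prop.~II.1]{BLS14}. For $\kappa\ge0$ put
\[
\Phi_\kappa(V)=\max_P\big[\kappa I(P,V)+I(P,\hat V)\big].
\]
This is continuous in $\kappa$, and
\begin{equation}
\kappa C(V)\le\Phi_\kappa(V)\le(\kappa+1)C(V). \label{eq:sandwich}
\end{equation}
A channel $V$ \emph{factorizes} if there are positive functions $\alpha,\beta$ such that $V(z|u)=\alpha(u)\beta(z)$ whenever $V(z|u)>0$. Such channels have $C_{0u}=C$ \cite{Csiszar95}. The merged channel $\hat V$ factorizes in each of the following cases.
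\begin{itemize}
\item $V$ has no disprover. Then $\hat V$ has a single output and $\Phi_\kappa(V)=\kappa C(V)$.
\item $V$ factorizes, as noiseless, erasure and Z-channels do. Then the posterior of $U$ depends only on $\hat Z$, so $\Phi_\kappa(V)=(\kappa+1)C(V)$.
\item $\cU=\{0,1\}$. Take $\alpha(u)=\hat V(\{0,1\}|u)$ if this output exists, and $\alpha=1$ otherwise. Every other output of $\hat V$ has only one possible input.
\end{itemize}

\section{The value of a noisy feedback link}

\subsection{Acknowledgments and disprovers}

The first lemma lets us work with block codes throughout. Its second half is the synchronization scheme of \cite{Massey07,Asadi17}, applied to an inner code that itself uses the feedback link.

\begin{lemma}\label{lem:equiv}
$\Ca(W,V)\le\Cu(W,V)$, with equality if $V$ has a disprover.
\end{lemma}
\begin{IEEEproof}
Stop an adaptive code of rate $R$ at time $n$. Regard its first $\lfloor nR/\log|\cM|\rfloor$ messages as one message, and erase unless all of them have been released. Fixing the later messages at their most favorable values gives a block code with no undetected errors and vanishing erasure probability.

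Now suppose that $V(z_c|u_c)>0=V(z_c|u_e)$. Take a block code of length $n$ with $2^k$ messages and maximal erasure probability $\eta$, and reserve one message bit as a state bit. After each block the receiver sends $\gamma=\lceil\sqrt n\rceil$ copies of $u_c$ if it has decoded, and of $u_e$ otherwise. If the transmitter sees $z_c$ during these $\gamma$ steps, it flips the state bit and takes the next message. Otherwise it runs the block code again on the same message. The receiver releases the first message it decodes, and after that each decoded message whose state bit differs from that of the last one released.

The transmitter moves on only after a correct decoding, so each message is released correctly and exactly once. The rate is at least
\[
\frac{k-1}{n+\gamma}\,(1-\eta)\big[1-(1-V(z_c|u_c))^{\gamma}\big],
\]
which can be made to approach $\Cu(W,V)$.
\end{IEEEproof}

Next we relate $C_{0u}$ to the largest probability with which one channel use disproves a given input,
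\[
p(W)=\max_{x,x'}\ W\big(\{y:W(y|x')=0\}\,\big|\,x\big).
\]
The upper bound below replaces $W$ by an erasure channel one position at a time, a device familiar from strong data-processing inequalities \cite{PW17}.

\begin{lemma}\label{lem:p}
$p(W)/2\le C_{0u}(W)\le p(W)\log|\cX|$.
\end{lemma}
\begin{IEEEproof}
Forney's bound \cite{Forney68} states that, for every input law $P$,
\[
C_{0u}(W)\ge\EE\big[-\log P(\{x:W(Y|x)>0\})\big].
\]
Taking $P$ uniform on a pair that attains $p=p(W)$ gives the lower bound.

For the upper bound, fix a code without feedback and a transmitted codeword. Decoding is possible exactly when every other codeword is disproved in some position. Replace $W$ in position $i$ by the erasure channel that delivers its input with probability $p$. Condition on the outputs in all other positions, and let $\cR$ be the set of other codewords that they do not disprove.

If $\cR$ is empty, decoding succeeds with either channel. If a member of $\cR$ has the transmitted letter in position $i$, it fails with either. In the remaining case it succeeds with probability at most $p$ under $W$, and exactly $p$ under the erasure channel. The replacement therefore does not lower the probability of success. After $n$ replacements we find that reliable codes for $W$ are reliable for an erasure channel of capacity $p\log|\cX|$.
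\end{IEEEproof}

\subsection{Channels on which the gain is unbounded}

Fix integers $\ell\ge1$ and $b\ge2\ell$. Let $q=2^\ell$ and $k=\lceil b/\ell\rceil-1$. The inputs of the channel $W_{\ell,b}$ are the $b$-bit packets. We pad a packet $x$ with zeros and cut it into $k+1$ pieces of $\ell$ bits. These are the coefficients, lowest degree first, of a polynomial $x(\cdot)$ over $\FF_q$. Adding packets modulo $2$ adds their polynomials.

On input $X$ the channel outputs
\[
Y=(S,\tilde X),\qquad \tilde X=X+N,
\]
where $(S,N)$ is independent of $X$ and $S$ is uniform on $\FF_q$. Given $S$, the noise $N$ is zero with probability $1-1/q$. Otherwise it is uniform on the packets with $N(S)\ne0$. Thus
\begin{equation}
\tilde X=X\iff \tilde X(S)=X(S). \label{eq:check}
\end{equation}

In words, there are $q$ possible checksums. One of them is guaranteed to detect an error, and only the receiver is told which. It will use the feedback link to request that checksum. Letting the receiver name a short hash goes back to interactive source coding \cite{Orlitsky90}. Here the request may be misheard, and the reply crosses the same unreliable forward channel. We deal with the first problem by echoing the request, and with the second by backward decoding \cite{Willems85}.

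\begin{theorem}\label{thm:ach}
The channel $W_{\ell,b}$ satisfies
\begin{equation}
0<C_{0u}(W_{\ell,b})\le b^22^{-\ell}/\ell. \label{eq:small}
\end{equation}
Let $\kappa_{\ell,b}=(1-2^{-\ell})b/\ell-2$. For every DMC $V$ and every $P$ with $I(P,V)\le\ell$,
\begin{equation}
\Cu(W_{\ell,b},V)\ge\kappa_{\ell,b}\,I(P,V). \label{eq:ach1}
\end{equation}
If in addition $\hat V$ factorizes, then
\begin{equation}
\Cu(W_{\ell,b},V)\ge\kappa_{\ell,b}\,I(P,V)+I(P,\hat V). \label{eq:ach2}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The output $(s,\tilde x)$ disproves $x'$ exactly when $\tilde x\ne x'$ and $\tilde x(s)=x'(s)$. For example, $(0,x)$ disproves every other packet with the same constant term as $x$. Hence $p(W_{\ell,b})>0$.

Let $x\ne x'$, and let $d=x+x'$ have $\nu\le k$ roots in $\FF_q$. Given $S$ and $N\ne0$, the value $N(S)$ is uniform on $\FF_q\setminus\{0\}$, because evaluation is a surjective homomorphism. So on input $x$, the probability of disproving $x'$ is at most
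\begin{align*}
\Pr\big(N(S)=d(S)\big)&=\frac{\nu}{q}\Big(1-\frac1q\Big)+\frac{q-\nu}{q^2(q-1)}\\
&\le\frac{\max\{\nu,1\}}{q}\le\frac{b}{\ell q}.
\end{align*}
Lemma~\ref{lem:p} now gives \eqref{eq:small}.

Write $I=I(P,V)$. Put $I'=0$ for \eqref{eq:ach1} and $I'=I(P,\hat V)$ for \eqref{eq:ach2}, so that $I'\le I$. We may assume that $\kappa_{\ell,b}I+I'>0$. Fix $\theta<1$ close to $1$, and for large $n$ set
\[
t=\lfloor\theta nI/\ell\rfloor\le n,\qquad r=\min\{t\ell,\lfloor\theta nI'\rfloor\}.
\]

\emph{The backward code.} Draw a codeword $u(s)\in\cU^n$ for each $s\in\FF_q^t$, with all letters independent and of law $P$. Split $\FF_q^t$ into bins of size $2^r$. The \emph{label} $\lambda(s)$ consists of the bin of $s$ and the type of $u(s)$. There are at most $2^{t\ell-r}(n+1)^{|\cU|}$ labels.

On receiving $z$, the decoder $\psi$ finds a maximum-likelihood estimate $\hat s$. It outputs $\cE$ if some $s'\ne\hat s$ has $\lambda(s')=\lambda(\hat s)$ and $V^n(z|u(s'))>0$, and it outputs $\hat s$ otherwise. By construction, whenever $V^n(z|u(s))>0$,
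\begin{equation}
\psi(z)=\hat s\ne\cE,\ \ \lambda(\hat s)=\lambda(s)\ \Longrightarrow\ \hat s=s. \label{eq:label}
\end{equation}

If $s$ is sent and $\psi(z)\ne s$, one of two events has occurred. The first is that another codeword is at least as likely as $u(s)$. Since $t\ell\le\theta nI$, its probability vanishes by the random coding theorem, with ties counted as errors. The second is that another $s'$ with the label of $s$ can produce $z$. This is impossible if $I'=0$, as the bins are then singletons. If $I'>0$, factorization and equality of types give
\[
\hat V^n(\hat z|u(s'))=\hat V^n(\hat z|u(s)).
\]
This is a tie on the channel $\hat V$ within a random code of size $2^r\le2^{\theta nI'}$, so its probability also vanishes. We fix codebooks for which $\Pr(\psi\ne s)\to0$ when $s$ is uniform.

\emph{The forward codes.} Let $K=\lfloor\theta(1-1/q)bt\rfloor$. Let $f:\{0,1\}^K\to\cX^t$ be a code for the packet erasure channel with erasure probability $1/q$. Its rate is below capacity, so we can choose it such that the unerased packets determine the message with probability tending to one, uniformly in the message.

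A \emph{tag} is either $\cE$ or a label together with $t$ elements of $\FF_q$. It can be written with
\[
K_0=2t\ell-r+O(\log n)
\]
bits. Since $C_{0u}(W_{\ell,b})>0$, there is a \emph{closing code} that sends two tags without feedback, with no undetected errors and vanishing erasure probability. Its length is at most $\mu n$, where $\mu$ depends only on $\ell$ and $b$.

\emph{The scheme.} Fix $J\ge2$, and let the message consist of $J$ parts of $K-K_0$ bits each. The terminals follow Algorithms~\ref{alg:tx} and~\ref{alg:rx} for $J+1$ blocks of $n$ steps, followed by the closing code. A fixed letter is sent in idle steps.

\begin{algorithm}[t]
\caption{Transmitter for $W_{\ell,b}$}\label{alg:tx}
\KwIn{message parts $m_1,\dots,m_J$}
$\tau_{-1}\leftarrow\cE$, $\tau_0\leftarrow\cE$\;
\For{$j=1,\dots,J+1$}{
  \If{$j\le J$}{
    send $x_j=f(m_j,\tau_{j-2})$ in the first $t$ steps of block $j$\;
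  }
  \If{$j\ge2$}{
    $\hat s\leftarrow\psi(\text{backward outputs of block }j)$\;
    \eIf{$\hat s=\cE$}{
      $\tau_{j-1}\leftarrow\cE$\;
    }{
      $\tau_{j-1}\leftarrow\big(\lambda(\hat s),(x_{j-1,i}(\hat s_i))_{i=1}^t\big)$\;
    }
  }
}
send $(\tau_{J-1},\tau_J)$ with the closing code\;
\end{algorithm}

\begin{algorithm}[t]
\caption{Receiver for $W_{\ell,b}$}\label{alg:rx}
\KwOut{$(m_1,\dots,m_J)$ or $\cE$}
\For{$j=1,\dots,J$}{
  store the outputs $(s_{j,i},\tilde x_{j,i})_{i=1}^t$ of block $j$\;
  send $u(s_j)$ during block $j+1$\;
}
decode $(\tau_{J-1},\tau_J)$, and return $\cE$ on an erasure\;
\For{$j=J,\dots,1$}{
  return $\cE$ if $\tau_j=\cE$ or its label is not $\lambda(s_j)$\;
  erase each $\tilde x_{j,i}$ for which $\tilde x_{j,i}(s_{j,i})$ differs from the $i$-th checksum in $\tau_j$\;
  find the $(m_j,\tau_{j-2})$ whose codeword fits the unerased packets, and return $\cE$ if it is not unique\;
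}
return $(m_1,\dots,m_J)$\;
\end{algorithm}

\emph{No undetected errors.} The tags $\tau_{J-1}$ and $\tau_J$ are correct if they are decoded at all. Suppose that the receiver holds the true $\tau_j$ and that the label test is passed. By \eqref{eq:label}, the transmitter computed $\tau_j$ from the true $s_j$. By \eqref{eq:check}, the receiver then erases exactly the corrupted packets of block $j$. Hence $(m_j,\tau_{j-2})$ is correct if it is decoded. By downward induction on $j$, the output is never wrong.

\emph{Erasures and rate.} An erasure requires a failure of the closing code, of one of the $J$ uses of $\psi$, or of one of the $J$ uses of $f$. Each $s_j$ is uniform. The packets of block $j$ are corrupted independently with probability $1/q$, whatever $x_j$ is. So each of these $2J+1$ events has vanishing probability. The rate is at least $J(K-K_0)/((J+1+\mu)n)$, and
\[
\frac{K-K_0}{n}\to\theta^2\Big(1-\frac1q\Big)\frac b\ell\,I-2\theta I+\theta I'.
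\]
Letting $n\to\infty$, then $J\to\infty$, then $\theta\to1$ gives the rate $\kappa_{\ell,b}I+I'$.
\end{IEEEproof}

\begin{corollary}\label{cor:unbounded}
For $\ell\ge3$, the channel $W_\ell=W_{\ell,\ell^2}$ has $C_{0u}(W_\ell)\le\ell^32^{-\ell}$, while for every DMC $V$
\[
\Cu(W_\ell,V)\ge(\ell-3)\min\{C(V),\ell\}.
\]
The same bound holds for $\Ca(W_\ell,V)$ if $V$ has a disprover.
\end{corollary}
\begin{IEEEproof}
We have $\kappa_{\ell,\ell^2}\ge\ell-3$, and by continuity some $P$ has $I(P,V)=\min\{C(V),\ell\}$. Apply Theorem~\ref{thm:ach} and Lemma~\ref{lem:equiv}.
\end{IEEEproof}

As a numerical example of Theorem~\ref{thm:ach}, take $b=4096$ and $\ell=32$. Without feedback, at most $2^{-13}$ bits per packet can be sent with no undetected errors. One use per packet of a backward BSC with crossover probability $0.11$ raises this to more than $63$ bits.

\subsection{A converse for arbitrary pairs of channels}

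In the scheme above, a request of $\ell$ bits verifies a packet of $b$ bits. The checksum and the echo each use up $\ell$ of these, which leaves about $b/\ell-2$ forward bits per feedback bit. Disprovers of $V$ shorten the echo and contribute the term $I(P,\hat V)$. The next theorem shows that the same two terms bound every scheme on every forward channel, up to a remainder that is small when $p(W)$ is.

\begin{theorem}\label{thm:conv}
Let $W$ and $V$ be DMCs and let $p=p(W)$. For every integer $g\ge2$ and every real $\kappa\ge0$ with $\lceil|\cX|/g\rceil\le g^{\kappa+1}$,
\[
\Cu(W,V)\le\Phi_\kappa(V)+gp\,(3\kappa+3+\log g).
\]
\end{theorem}
\begin{IEEEproof}
Fix a block code of length $n$. Call a run \emph{decoded} if $\mathcal H(y)=m$, and let $\cD$ be this event. To each decoded run we attach a certificate, which is a partial description of the forward input that, together with $\hat z$, identifies the message. Short certificates are few, and long ones will be shown to need much feedback.

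\emph{Rivals.} For a message $m$ and a sequence $\sigma$ of $n$ merged backward outputs, define the set of rivals
\[
\cR(m,\sigma)=\{x(m',z'):m'\ne m,\ \hat z'=\sigma\}.
\]
Let $(m,y,z)$ be a decoded run, with $\sigma=\hat z$ and $x=x(m,z)$. Then
\begin{equation}
W^n(y|x')=0\quad\text{for all }x'\in\cR(m,\sigma). \label{eq:rivals}
\end{equation}
Indeed, $\hat z'=\hat z$ implies $V^n(z'|u(y))>0$. If also $W^n(y|x(m',z'))>0$, then $(m',y,z')$ would be a run with an undetected error.

\emph{Certificates.} Partition $\cX$ into $G=\lceil|\cX|/g\rceil$ cells of at most $g$ letters. A certificate is a word $c=c_1^n$ in which each entry is a blank, a cell or a letter; the three kinds are regarded as distinct. Let $[c_i]$ be $\cX$, that cell, or that single letter, respectively. Let $T(c)$ be the number of non-blank entries and $L(c)$ the number of letter entries. Given $m,\sigma,y$ and $c$, define
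\begin{align*}
\cR_i=\{x'\in\cR(m,\sigma):\ &W(y_j|x'_j)>0\text{ for all }j<i,\\
&x'_j\in[c_j]\text{ for all }j>i\}.
\end{align*}
This set depends only on $m$, $\sigma$, $y^{i-1}$ and $c_{i+1}^n$.

The certificate of a decoded run is built in the order $i=n,\dots,1$. If $\cR_i$ is empty, $c_i$ is blank. Otherwise, $c_i$ is the cell of $x_i$ if $y_i$ disproves no letter of that cell, and $c_i$ is the letter $x_i$ if it does. In every case $x_i\in[c_i]$. If $c_i$ is not blank, $y_i$ disproves no letter of $[c_i]$.

We claim that the following holds for $i=n,\dots,0$:
\begin{quote}
$(*)_i$\quad No rival has both $W(y_j|x'_j)>0$ for all $j\le i$ and $x'_j\in[c_j]$ for all $j>i$.
\end{quote}
The case $i=n$ is \eqref{eq:rivals}. For $i\ge1$, $(*)_i$ says that $y_i$ disproves $x'_i$ for every $x'\in\cR_i$. By the choice of $c_i$, no $x'\in\cR_i$ then has $x'_i\in[c_i]$, and this is $(*)_{i-1}$. The claim gives two properties.

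(a) \emph{The pair $(\sigma,c)$ of a decoded run determines its message.} By $(*)_0$, the box $\prod_i[c_i]$ contains no rival. A decoded run with another message and the same $(\sigma,c)$ would have its forward input in this box, and that input is a rival.

(b) \emph{Each non-blank entry costs a factor $p$.} For fixed $(m,\sigma,c)$, let $\cA(m,\sigma,c)$ be the set of $y\in\cY^n$ such that, at every non-blank position $i$, the set $\cR_i$ is nonempty and $y_i$ disproves $x'_i$ for all $x'\in\cR_i$. A decoded run with these values of $m,\sigma,c$ has $y\in\cA(m,\sigma,c)$. Moreover, if $W$ is driven by any causal, possibly random, choice of inputs, then
\begin{equation}
\Pr\big(Y^n\in\cA(m,\sigma,c)\big)\le p^{T(c)}. \label{eq:cost}
\end{equation}
To see this, note that with $(m,\sigma,c)$ fixed, $\cR_i$ is determined by $Y^{i-1}$. At a non-blank position, $Y_i$ must therefore disprove a letter that is known in advance. Given the past and $X_i$, this has probability at most $p$.

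\emph{Two changes of measure.} Let $P_i$, $Q_i$ and $\hat Q_i$ be the laws of $U_i$, $Z_i$ and $\hat Z_i$ under \eqref{eq:law}, and put
\[
\Lambda=\sum_{i=1}^n\log\frac{V(Z_i|U_i)}{Q_i(Z_i)},\quad
\hat\Lambda=\sum_{i=1}^n\log\frac{\hat V(\hat Z_i|U_i)}{\hat Q_i(\hat Z_i)}.
\]
On $\cD$, write $T$ and $L$ for the counts of the certificate of the run. We show that
\begin{align}
\EE\big[\oneD\,2^{-\Lambda}g^{T}\big]&\le(1+2gp)^n, \label{eq:first}\\
\EE\big[\oneD\,|\cM|\,2^{-\hat\Lambda}g^{-\kappa T-L}\big]&\le(1+2gp)^n. \label{eq:second}
\end{align}

Multiplying the probability of a run by $2^{-\Lambda}$ replaces $V^n(z|u(y))$ in \eqref{eq:law} by $\prod_iQ_i(z_i)$. Fix $(m,z)$. Then $x$ is fixed, so each $c_i$ has one blank and two non-blank values available. By \eqref{eq:cost}, the sum of $W^n(y|x)g^T$ over the decoded runs with this $(m,z)$ is at most $(1+2gp)^n$. Averaging over $(m,z)$ gives \eqref{eq:first}.

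Multiplying instead by $2^{-\hat\Lambda}$ replaces each $V(z_i|u_i)$ by $\hat Q_i(\sigma_i)V_{\sigma_i}(z_i|u_i)$, where $\sigma=\hat z$. Here $V_{\sigma_i}(\cdot|u)$ is $V(\cdot|u)$ conditioned on the merged output $\sigma_i$, and is an arbitrary law on that class if $u\notin\sigma_i$. Fix $\sigma$, and run the code on a message $m$ with the backward channels $V_{\sigma_1},\dots,V_{\sigma_n}$. This drives $W$ causally. By (b), the decoded runs of the original code with values $(m,\sigma,c)$ have total probability at most $p^{T(c)}$ in this experiment. By (a), only one $m$ contributes for each $(\sigma,c)$. The weights $\prod_i\hat Q_i(\sigma_i)$ sum to one, so the left side of \eqref{eq:second} is at most
\[
\sum_cp^{T(c)}g^{-\kappa T(c)-L(c)}
=\Big(1+\frac{pG}{g^{\kappa}}+\frac{p|\cX|}{g^{\kappa+1}}\Big)^n.
\]
Since $G\le g^{\kappa+1}$ and $|\cX|\le gG$, this proves \eqref{eq:second}. The same two substitutions show that $\EE[2^{-\Lambda}]\le1$ and $\EE[2^{-\hat\Lambda}]\le1$.

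\emph{Combining the bounds.} Let $\pi=\Pr(\cD)>0$. Apply Jensen's inequality, conditionally on $\cD$, to \eqref{eq:first} and \eqref{eq:second}. Using $\log(1+2gp)\le3gp$ and $\pi\log(1/\pi)\le1$, and writing $\Delta=3gpn+1$, we obtain
\begin{align*}
\EE[\oneD T]\log g&\le\EE[\oneD\Lambda]+\Delta,\\
\pi\log|\cM|&\le\EE[\oneD\hat\Lambda]+\EE[\oneD(\kappa T+L)]\log g+\Delta.
\end{align*}
Since $(-\Lambda)^+\le2^{-\Lambda}$,
\[
\EE[\oneD\Lambda]\le\EE[\Lambda]+1=\sum_iI(P_i,V)+1,
\]
and likewise $\EE[\oneD\hat\Lambda]\le\sum_iI(P_i,\hat V)+1$. A letter entry occurs only if $Y_i$ disproves a letter in the cell of $X_i$, so $\EE[\oneD L]\le gpn$. Altogether,
\[
\pi\log|\cM|\le n\Phi_\kappa(V)+gpn\log g+(\kappa+1)(3gpn+2).
\]
Divide by $n$, and let $n\to\infty$ and $\pi\to1$.
\end{IEEEproof}

\subsection{The largest possible gain}

To isolate what the feedback link contributes, we let $C_{0u}(W)$ tend to zero and limit the growth of the input alphabet. For $a>0$ and $0<\delta<1$, define
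\[
\Gamma_a(\delta,V)=\sup_W\ \Cu(W,V),
\]
where $W$ ranges over all DMCs with $C_{0u}(W)\le\delta$ and $|\cX|\le\delta^{-a}$.

\begin{theorem}\label{thm:main}
Let $a>0$ and $\kappa=(a-2)^+$. For every DMC $V$,
\begin{align*}
\kappa C(V)&\le\liminf_{\delta\to0}\Gamma_a(\delta,V)\\
&\le\limsup_{\delta\to0}\Gamma_a(\delta,V)\le\Phi_\kappa(V)\le(\kappa+1)C(V).
\end{align*}
If $\hat V$ factorizes, in particular if $V$ has binary input or has no disprover, then
\[
\lim_{\delta\to0}\Gamma_a(\delta,V)=\max_P\big[\kappa I(P,V)+I(P,\hat V)\big].
\]
If $V$ has a disprover, these statements also hold with $\Ca$ in place of $\Cu$ in the definition of $\Gamma_a$.
\end{theorem}
\begin{IEEEproof}
For the converse, fix $\eta\in(0,1)$ and let
\[
g=\lceil\delta^{-(1-\eta)}\rceil,\qquad \kappa'=\Big(\frac a{1-\eta}-2\Big)^++\eta.
\]
Every admissible $W$ has $|\cX|\le g^{\kappa'+2-\eta}$. For small $\delta$ it follows that $\lceil|\cX|/g\rceil\le2g^{\kappa'+1-\eta}\le g^{\kappa'+1}$. Also $p(W)\le2\delta$ by Lemma~\ref{lem:p}. Theorem~\ref{thm:conv} gives
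\[
\Gamma_a(\delta,V)\le\Phi_{\kappa'}(V)+2g\delta\,(3\kappa'+3+\log g).
\]
The last term vanishes as $\delta\to0$. Now let $\eta\to0$ and use \eqref{eq:sandwich}.

For achievability with $a>2$, let $h=\log(1/\delta)$, $b=\lfloor ah\rfloor$ and $\ell=\lceil h+2\log h\rceil$. For small $\delta$ we have $b\ge2\ell$ and $\ell\ge C(V)$. The channel $W_{\ell,b}$ has at most $\delta^{-a}$ inputs, and \eqref{eq:small} gives $C_{0u}(W_{\ell,b})\le a^2\delta/h\le\delta$. Since $\kappa_{\ell,b}\to a-2$, the two lower bounds follow from \eqref{eq:ach1} and \eqref{eq:ach2}.

For $a\le2$ we have $\kappa=0$, and it remains to achieve $\Phi_0(V)=C(\hat V)$ when $\hat V$ factorizes. In that case $C_{0u}(V)\ge C_{0u}(\hat V)=C(\hat V)$. Fix a forward channel with positive transition probabilities and capacity greater than $C(V)$. Divert probability $\delta/\log|\cX|$ from one input $x_c$ to a new output $y_c$, rescaling the rest of that row. For small $\delta$ the resulting $W$ is admissible by Lemma~\ref{lem:p}, and still has $C(W)>C(V)$.

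We use the verification step of \cite{Massey07,Bunte12}. The transmitter sends $J$ blocks of length $n$ with an ordinary code of rate $R<C(\hat V)$. The receiver returns each estimate during the next block, using a zero-undetected-error code for $V$. If all $J$ estimates arrive and are right, the transmitter sends $n$ copies of $x_c$. Otherwise it sends $n$ copies of another letter. The receiver accepts only if it sees $y_c$ in this last block. It is never wrong, it erases with vanishing probability, and the rate $JR/(J+2)$ can be made to approach $C(\hat V)$.

The final statement follows from Lemma~\ref{lem:equiv}.
\end{IEEEproof}

For a backward BSC with crossover probability in $(0,1/2)$, the limit is $(a-2)^+C(V)$. It is therefore positive exactly when $a>2$. For a backward erasure channel or Z-channel, the limit is $\max\{1,a-1\}\,C(V)$.

\section{Conclusion}

A noisy feedback link can do far more for zero-error communication than carry acknowledgments. A short request can tell the transmitter how to verify a long packet, and the request need not be received with certainty, because its echo can be checked. The gain over $C_{0u}$ is therefore not bounded by any function of the feedback channel alone. When $C_{0u}\le\delta$, $|\cX|\le\delta^{-a}$ and $\delta\to0$, the largest gain is $(a-2)^+$ times the Shannon capacity of the link, and the disprovers of the link add at most one further multiple of that capacity. We have not determined this last contribution when $\hat V$ does not factorize, nor the capacity of a general fixed pair $(W,V)$.

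\begin{thebibliography}{99}

\bibitem{Shannon56}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{Burnashev76}
M.~V. Burnashev, ``Data transmission over a discrete channel with feedback: Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, pp.~250--265, 1976.

\bibitem{Massey07}
J.~L. Massey, ``Zero error,'' lecture slides, Information Theory Winter School, 2007.

\bibitem{Forney68}
G.~D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, pp.~206--220, 1968.

\bibitem{Csiszar95}
I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~35--43, 1995.

\bibitem{Ahlswede96}
R.~Ahlswede, N.~Cai, and Z.~Zhang, ``Erasure, list, and detection zero-error capacities for low noise and a relation to identification,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~55--62, 1996.

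\bibitem{Bunte12}
C.~Bunte and A.~Lapidoth, ``The zero-undetected-error capacity of discrete memoryless channels with feedback,'' in \emph{Proc. Allerton Conf.}, 2012.

\bibitem{Asadi17}
M.~Asadi and N.~Devroye, ``The adaptive zero-error capacity for a class of channels with noisy feedback,'' arXiv:1704.01215, 2017.

\bibitem{Asadi17b}
M.~Asadi and N.~Devroye, ``On the zero-error capacity of channels with noisy feedback,'' in \emph{Proc. Allerton Conf.}, 2017.

\bibitem{Asadi18}
M.~Asadi and N.~Devroye, ``On the zero-error capacity of channels with rate limited noiseless feedback,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{Sahai07}
A.~Sahai, ``Balancing forward and feedback error correction for erasure channels with unreliable feedback,'' arXiv:0712.0871, 2007.

\bibitem{KWT}
M.~Kova\v{c}evi\'c, C.~Wang, and V.~Y.~F. Tan, ``Fundamental limits of communication over state-dependent channels with feedback,'' arXiv:1712.07756v3, 2019.

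\bibitem{Bakshi10}
M.~Bakshi and M.~Effros, ``On zero-error source coding with feedback,'' arXiv:1001.2547, 2010.

\bibitem{BLS14}
C.~Bunte, A.~Lapidoth, and A.~Samorodnitsky, ``The zero-undetected-error capacity approaches the Sperner capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014; arXiv:1309.4930.

\bibitem{PW17}
Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.

\bibitem{Orlitsky90}
A.~Orlitsky, ``Worst-case interactive communication I: Two messages are almost optimal,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, pp.~1111--1126, 1990.

\bibitem{Willems85}
F.~M.~J. Willems and E.~C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~3, pp.~313--327, 1985.

\end{thebibliography}

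\end{document}
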